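# How Many Wavelet Coefficients Must a Ranking Rule Read? Sharp Limits of Local Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local filtering lets a ranking rule describe different level sets of the posterior probability $\eta(X)$ by different wavelet coefficients of the curve $X$. We determine its worst-case cost when the distribution is known. Suppose that $\eta(X)$ has a bounded density, and that each cost-sensitive classification problem can be solved within $\varepsilon$ from its own $N$ coefficients. A bisection tree then has AUC deficit $O(\varepsilon\log(1/\varepsilon))$ and reads $O(N\log(1/\varepsilon))$ coefficients per curve. For small $\varepsilon$ and $\log(1/\varepsilon)\le N\le\varepsilon^{-c}$, we construct smooth Gaussian models with Lipschitz $\eta$ in which every adaptive rule needs this many coefficients on average, even to reach a deficit $\varepsilon^\gamma$ with fixed $\gamma<1$. If arbitrary linear measurements are allowed, the optimal order over the same class is $N\log(1/\varepsilon)/\log\log(1/\varepsilon)$. If the coefficients are independent, or Gaussian and well conditioned, $O(N)$ of them on average suffice for a deficit $O(\varepsilon)$.

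## I. Introduction

*Functional bipartite ranking* is the problem of ordering random curves $X$ according to the posterior probability $\eta(X)$ of a binary label. Clémençon and Depecker [1] approached it by wavelet filtering. For a Lipschitz $\eta$ and a process of smoothness $r$, they proved that $N$ fixed coefficients lose $O(N^{-r})$ in AUC. They also pointed out that classification concerns one level set of $\eta$, whereas ranking concerns all of them, and that the best filter may change with the level. Their Functional TreeRank algorithm therefore selects $N$ coefficients afresh at each node of a ranking tree [2]. At depth $D$, it may have read $ND$ coefficients of a curve.

The reduction of ranking and probability estimation to classification is well understood in terms of risk [3]–[5], but these reductions do not count the features used. Prediction under a feature budget has been studied algorithmically, for instance in [6], [7]. The lower bounds of [8]–[10] for functional data concern the sample size. Closest in method is the theory of zero finding, where bisection is optimal in the worst case [11] but not on average for smooth random functions [12]. We know of no earlier sharp comparison between the numbers of coefficients needed for ranking and for classification.

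The purpose of this paper is to provide one, and so to decide whether the factor $D$ can be saved. Assume that $\eta(X)$ has a bounded density and that every level can be classified within $\varepsilon$ from $N$ coefficients. Write $L=\log(1/\varepsilon)$. The table gives the worst-case mean number of measurements per curve needed for an AUC deficit $\varepsilon^\gamma$, with $\gamma\in(0,1)$ fixed and $\varepsilon$ small.

| Input process | Wavelet coefficients | Arbitrary linear measurements |
|---|---|---|
| Smooth Gaussian, Lipschitz $\eta$, $L\le N\le\varepsilon^{-c}$ | $\Theta(NL)$ | $\Theta(NL/\log L)$ |
| Independent or well-conditioned Gaussian coefficients | $O(N)$ | $O(N)$ |

Thus the factor $D$ cannot be improved under the hypotheses of [1], but it disappears when the wavelets decorrelate the process. Like the distortion bound of [1], these statements concern approximation: the rules may depend on the distribution.

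The upper bounds borrow the variance drop lemma of Hoeffding and of Madiman and Barron [13], and Lehec's use of Föllmer's drift [14]. The lower bounds are pointer-chasing arguments. One of them uses a Gaussian analogue of secret sharing [15].

Section II sets out the framework. Section III treats rules that read wavelet coefficients, and Section IV treats arbitrary linear filters. All proofs are in the Appendices.

## II. Background

### A. Probabilistic Setup

Let $X$ be a centered second-order process in $\mathcal L_2([0,1])$, with coefficients $(\beta_j)_{j\ge1}$ in an orthonormal wavelet basis. Let $Y\in\{-1,+1\}$ be its label, and let $p=\mathbb P\{Y=+1\}\in(0,1)$. We write $\eta$ both for the posterior probability, defined on $\mathcal L_2([0,1])$, and for the variable $\eta(X)$. The AUC deficit of a scoring function $s$ is
$$\Delta(s)=\mathrm{AUC}^*-\mathrm{AUC}(s)=\frac{\mathbb E[\,|\eta-\eta'|\,w\,]}{2p(1-p)},\tag{1}$$
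see [2], [16]. Here $\eta'=\eta(X')$ for an independent copy $X'$. The weight $w$ is $1$ if $s$ orders the pair wrongly, $1/2$ if it ties the pair, and $0$ otherwise.

Our upper bounds assume that $\eta$ has a density bounded by $B$, a low-noise condition used in [16]. Our lower bounds hold in the following class. For $r>0$, a model is **$r$-regular** if:

- $X$ is Gaussian and $\sum_j(\mathbb E\beta_j^2)^{1/(2r+1)}\le2$;
- the function $\eta$ is $50$-Lipschitz;
- the variable $\eta$ has a density bounded by $3$, and $1/3\le p\le2/3$.

These models satisfy the summability and Lipschitz hypotheses of [1, Proposition 3(ii)] with fixed constants.

Throughout, $0<\varepsilon\le1/3$, $L=\log(1/\varepsilon)$, and $\Phi$ is the standard normal distribution function. The letter $C$ denotes absolute constants.

### B. Level-Dependent Filters

The *regret* at level $\omega$ of a classifier $g$ with values in $\{0,1\}$ is
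$$\mathbb E\big[\,|\eta-\omega|\;\mathbb I\{g\ne\mathbb I\{\eta>\omega\}\}\big].$$
This is half its excess weighted misclassification risk for the cost $\omega$. For a finite index set $I$, put $\eta_I=\mathbb E[\eta\mid\beta_j,\,j\in I]$. The least regret of a classifier based on these coefficients is
$$e(\omega,I)=\mathbb E(\eta-\omega)_+-\mathbb E(\eta_I-\omega)_+ .$$

**Assumption $\mathbf A(N,\varepsilon)$.** $\ \sup_{0\le\omega\le1}\inf_{\#I\le N}e(\omega,I)<\varepsilon$.

Under the hypotheses of [1], a single filter gives $\mathbf A(N,\varepsilon)$ with $\varepsilon=O(N^{-r})$. Local filtering is aimed at models where level-dependent filters give a much smaller $\varepsilon$.

The function $e(\cdot,I)$ is $1$-Lipschitz. Under $\mathbf A(N,\varepsilon)$ we may therefore fix a step function $\omega\mapsto I_\omega$, with finitely many values, such that $\#I_\omega\le N$ and $e(\omega,I_\omega)\le\varepsilon$. For $0<\omega<1$, set $\eta_\omega=\eta_{I_\omega}$ and $g_\omega=\mathbb I\{\eta_\omega>\omega\}$. For other $\omega$, set $I_\omega=\emptyset$ and $g_\omega=\mathbb I\{\omega\le0\}$. Then
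$$\ell_\omega=|\eta-\omega|\;\mathbb I\{g_\omega\ne\mathbb I\{\eta>\omega\}\}$$
satisfies $\mathbb E\ell_\omega\le\varepsilon$, and vanishes for $\omega\notin(0,1)$.

### C. Sequential Scoring Rules

A *linear rule* makes successive measurements $\langle X,f\rangle$, then stops and returns a score. Each $f$, the decision to stop and the score are measurable functions of the previous answers, which form the *transcript*. A *coefficient rule* measures only wavelet coefficients. The *cost* of a rule is its expected number of measurements.

A ranking tree of depth $D$ with $N$ coefficients per node is a coefficient rule of cost at most $ND$, however its filters and splits were selected.

We use the standard fact that conditioning on a transcript is the same as conditioning on the same measurements fixed in advance. Call a model *$(T,\delta)$-hard* for one of the two types of rule if the output $m$ of every such rule making at most $T$ measurements satisfies $\mathbb P\{|\eta-m|\le\delta\}\le0.07$.

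**Lemma 1.** *Let $0<\delta\le1$.*

*(i) If $\eta$ has a density bounded by $B$, then $\Delta(s)\le4B\,\mathbb E(\eta-s)^2/(p(1-p))$.*

*(ii) Let $m$ be a conditional median of $\eta$ given the transcript of $s$. If $\mathbb P\{|\eta-m|\le\delta\}\le1/8$, then $\Delta(s)\ge\delta^2/64$.*

*(iii) In a $(T,\delta)$-hard model, every rule of that type with cost at most $T/20$ has $\Delta(s)\ge\delta^2/64$.*

## III. Local Wavelet Filtering

### A. The Cost of Bisection

Start from $[0,1]$ and evaluate $g_\omega$ at the midpoint of the current interval. Keep the upper half if $g_\omega=1$, and the lower half otherwise. Repeating this step gives a ranking tree with local filters.

**Proposition 2 (Bisection).** *Suppose that $\mathbf A(N,\varepsilon)$ holds and that $\eta$ has a density bounded by $B$. Bisection to depth $\lceil\log_2(1/\varepsilon)\rceil$ has cost at most $CNL$ and deficit at most $CB\varepsilon L/(p(1-p))$.*

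Since the level sets are nested, one might hope to make the filters along a branch overlap, or to use small filters near the root. The next result shows that no such device saves more than a constant factor in general.

**Theorem 3 (Lower bound for coefficient rules).** *For every $r>0$ and $\gamma\in(0,1)$ there are $c,\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and $L\le N\le\varepsilon^{-c}$, there is an $r$-regular model in which:*

*(i) every level set $\{\eta>\omega\}$ is determined by at most $N$ coefficients, so that $\mathbf A(N,\varepsilon)$ holds with zero regret;*

*(ii) every coefficient rule with $\Delta(s)\le\varepsilon^\gamma$ has cost at least $cNL$.*

### B. Decorrelated Coefficients

The coefficients in Theorem 3 are strongly dependent. Wavelets are often chosen because they nearly decorrelate the process, and we now consider that case.

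**Assumption $\mathbf D(\kappa)$.** Either the $\beta_j$ are independent and $\kappa=1$, or $X$ is Gaussian and there are $d_j>0$ such that, for all finitely supported $u$,
$$\sum_jd_ju_j^2\le\operatorname{Var}\Big(\sum_ju_j\beta_j\Big)\le\kappa\sum_jd_ju_j^2 .$$

For example, take a stationary periodic Gaussian process with spectrum of order $(1+|k|)^{-2r-1}$. It satisfies $\mathbf D(\kappa)$ for some $\kappa$ in any sufficiently regular periodized basis, by the wavelet characterization of Sobolev spaces [17].

**Theorem 4 (Decorrelated coefficients).** *Suppose that $\mathbf A(N,\varepsilon)$ and $\mathbf D(\kappa)$ hold and that $\eta$ has a density bounded by $B$. There is a coefficient rule with*
$$\mathrm{cost}\le2048\,\kappa BN,\qquad\Delta(s)\le\frac{1600\,B\varepsilon}{p(1-p)} .$$

The rule is explicit. Let $S_j=\{\omega:j\in I_\omega\}$ be the set of levels that use $\beta_j$, and write $|\cdot|$ for Lebesgue measure.

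1. Let $O_j$ be the union of the intervals $W$ such that $|S_j\cap W|>|W|/(256\kappa)$.
2. While some unread $j$ has $\mathbb P\{\eta\in O_j\mid\text{transcript}\}\ge1/4$, read the first such coefficient.
3. Return a conditional median of $\eta$.

**Remark 1 (Locality is still needed).** Independence does not make global filters competitive. For all $M\ge1$ and $N\ge3$, there is a model with independent Gaussian coefficients, uniformly distributed $\eta$, and each level set determined by $N$ coefficients, in which every fixed set of at most $(N-1)M/100$ coefficients has deficit at least $1/(CM^2)$. A global filter may thus need order $N/\sqrt\varepsilon$ coefficients to match Theorem 4. For $M=1$, the same model shows that the cost in Theorem 4 has the optimal order in $N$. We do not claim that these models are $r$-regular.

## IV. Arbitrary Linear Filters

For a Gaussian process, a rule could also change its basis as it goes, for instance to undo correlations. This helps, but only by a factor $\log\log(1/\varepsilon)$ in the worst case.

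**Theorem 5 (Upper bound for linear rules).** *Let $X$ be Gaussian, and let $\varepsilon$ be below an absolute constant. Suppose that $\mathbf A(N,\varepsilon)$ holds, that $\eta$ has a density bounded by $B$, and that $\mathrm{Lip}(\eta)\,(\mathbb E\|X\|^2)^{1/2}\le1/\varepsilon$. There is a linear rule with*
$$\mathrm{cost}\le CB\,\frac{NL}{\log L},\qquad\Delta(s)\le\frac{CB\,\varepsilon L^2}{p(1-p)} .$$

The proof shows that nearly nested sets in Gaussian space force their filters nearly to share a direction. Measuring this direction gives order $\log L$ units of information about the filter of the relevant level. At the required precision, that filter carries only $O(NL)$ units.

**Theorem 6 (Lower bound for linear rules).** *For every $r>0$ and $\gamma\in(0,1)$ there are $c,\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and $L\le N\le\varepsilon^{-c}$, there is an $r$-regular model satisfying $\mathbf A(N,\varepsilon)$ in which every linear rule with $\Delta(s)\le\varepsilon^\gamma$ has cost at least $cNL/\log L$.*

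In an $r$-regular model, $\mathbb E\|X\|^2\le2^{2r+1}$. Proposition 2 and Theorem 5 therefore apply for small $\varepsilon$, and we obtain the following.

**Corollary 7.** *Fix $r>0$ and $\gamma\in(0,1)$, and let $\varepsilon,N$ be as in Theorems 3 and 6. In the worst case over $r$-regular models satisfying $\mathbf A(N,\varepsilon)$, the least cost of reaching the deficit $\varepsilon^\gamma$ is of order $NL$ for coefficient rules, and of order $NL/\log L$ for linear rules.*

## V. Conclusion

Under the smoothness hypotheses of [1], and in the range of Corollary 7, paying for a fresh filter at each depth of a ranking tree is optimal up to a constant. Replacing wavelets by arbitrary adaptive linear filters saves exactly a factor of order $\log\log(1/\varepsilon)$. When the coefficients are decorrelated and $\eta$ has a bounded density, all the levels together cost only a constant times the hardest one.

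The hard models depend on $N$ and $\varepsilon$, as is usual for worst-case bounds. We have not addressed how to learn the rules of Theorems 4 and 5 from data, and we do not claim that selection by local variance attains their bounds.

## Appendix A. Proofs of Lemma 1 and Proposition 2

**Proof of Lemma 1.** (i) If a pair is misordered or tied, then $|\eta-\eta'|\le2\max(|\eta-s|,|\eta'-s'|)$. By symmetry,
$$\mathbb E[|\eta-\eta'|w]\le2\,\mathbb E\big[|\eta-\eta'|\,\mathbb I\{|\eta-\eta'|\le2|\eta-s|\}\big]\le8B\,\mathbb E(\eta-s)^2 .$$

(ii) Call a transcript *spread* if, given it, $|\eta-m|\le\delta$ has probability at most $1/4$. By Markov's inequality, the transcript is spread with probability at least $1/2$. Given a spread transcript, each of the events $\eta>m+\delta$ and $\eta<m-\delta$ has probability at least $1/4$.

Partition $[0,1]$ into at most $2/\delta$ intervals of length at most $\delta$. By Cauchy–Schwarz, with probability at least $\delta/8$ two independent transcripts are both spread and have medians in the same interval. Given such a pair, each of the events $\eta-\eta'>\delta$ and $\eta'-\eta>\delta$ has probability at least $1/16$, while the two scores are fixed. Hence $\mathbb E[|\eta-\eta'|w]\ge\delta^2/128$, and (1) gives the claim.

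(iii) Stop the rule after $T$ measurements, and output the median $m$ if it has finished by then. It has not finished with probability at most $0.05$. So $\mathbb P\{|\eta-m|\le\delta\}\le0.12$, and (ii) applies. ∎

Proposition 2 follows from Lemma 1(i) and the case $k=2$ of the next lemma.

**Lemma 8.** *Let $k\ge2$ be an integer. For $0\le d\le D$, let $[a_d,b_d]\subset[0,1]$ be nested $k$-adic intervals of length $k^{-d}$, depending on $X$, with $g_{a_d}=1$ and $g_{b_d}=0$. Then $\mathbb E(\eta-a_D)^2\le10k^{-2D}+8kD\varepsilon$.*

*Proof.* Let $t$ be the distance from $\eta$ to $[a_D,b_D]$. If $t\ge2k^{-D}$, take the least $d$ with $k^{-d}\le t/2$. Then $d\ge1$ and $t<2k^{1-d}$. The endpoint $\omega$ of $[a_d,b_d]$ on the side of $\eta$ has $\ell_\omega\ge t/2$. In all cases, therefore,
$$t^2\le4k^{-2D}+4\sum_{d=1}^Dk^{1-d}\sum_{0<i<k^d}\ell_{ik^{-d}} .$$
Take expectations and use $(\eta-a_D)^2\le2t^2+2k^{-2D}$. ∎

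## Appendix B. Proof of Theorem 3

### 1) A Lipschitz way to append a digit

Let $M\ge1$ be an integer and $0<a<1/2$. For $u\in[0,1]$, write $Mu=k+y$ with $k\in\{0,\dots,M-1\}$ and $y\in[0,1]$. For $x\in[0,1]^M$, put
$$\Psi_{M,a}(u;x_0,\dots,x_{M-1})=\frac1M\Big(k+\operatorname{median}\Big\{x_k,\ \frac ya,\ 1-\frac{1-y}a\Big\}\Big).$$
The median lies in $[0,1]$, and equals $y$ when $y\in\{0,1\}$. So $\Psi$ is well defined and continuous. It has the following properties.

- **(P1)** It is $1/a$-Lipschitz in $u$, and $1/M$-Lipschitz in $x$ for the sup norm.
- **(P2)** If $a\le y\le1-a$, it equals $(k+x_k)/M$.
- **(P3)** For $0\le t<1$, the event $\Psi>(i+t)/M$ is determined by $u$ and $\mathbb I\{x_i>t\}$.
- **(P4)** If each $x_i$ is uniform, and $u$ is uniform and independent of $x$, then $\Psi$ is uniform. Indeed, the median is at most $t$ with probability $at+(1-a)t=t$.

### 2) The model

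Let $c>0$ be small, and set $n=N-1$, $D=\lfloor cL\rfloor$ and $J=n2^D$. Also set
$$\sigma=100J,\qquad\rho=J^{-r-1/2}/\sigma,\qquad M=\lceil200D/\rho\rceil .$$

Take independent standard normal variables $Z_*$ and $Z=(Z_\nu)$, where $\nu$ runs over the nodes of the binary tree of depth $D$. At the leaves, put $\zeta_\nu=\Phi(Z_\nu)$. Then define
$$\zeta_\nu=\Psi_{2,\,1/(100D)}(\Phi(Z_\nu);\zeta_{\nu0},\zeta_{\nu1}),\qquad\eta=\Psi_{M,\,1/100}(\Phi(Z_*);\zeta_{\rm root},\dots,\zeta_{\rm root}).$$
By (P4), $\eta$ is uniform. For a leaf $l$, let $z_l\in\mathbb R^{D+1}$ list the $Z_\nu$ on the path from the root to $l$. By (P3), each level set of $\eta$ is determined by $Z_*$ and one $z_l$.

We now hide each $z_l$ in a block of $n$ coefficients. There is an absolute $c_0>0$ such that, for large $n$ and $D+1\le c_0n$, some $n\times(D+1)$ matrix $A$ with orthonormal columns satisfies
$$\|A_S\|^2\le1/2\quad\text{for every set $S$ of at most $c_0n$ rows.}\tag{2}$$
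To see this, recall that the singular values of a standard Gaussian $i\times j$ matrix, $i\ge j$, lie in $[\sqrt i-\sqrt j-t,\sqrt i+\sqrt j+t]$ with probability at least $1-2e^{-t^2/2}$ [18]. Take $t=\sqrt n/10$. For small $c_0$, a union bound over the sets of $\lfloor c_0n\rfloor$ rows gives a matrix $G$ with $s_{\min}(G)\ge0.8\sqrt n$ and all $\|G_S\|\le0.3\sqrt n$. Then $A=G(G^{\top}G)^{-1/2}$ works. The condition $D+1\le c_0n$ holds for $c<c_0$ and small $\varepsilon$, because $N\ge L$.

With further independent standard normal vectors $\xi_l\in\mathbb R^n$, put
$$b_l=Az_l+\sigma(I-AA^{\top})\xi_l .$$
The nonzero wavelet coefficients of $X$ are $Z_*$ and the $J$ entries of the vectors $\rho b_l$. Since $z_l=A^{\top}b_l$, assertion (i) holds.

Each of these $J$ entries has variance at most $J^{-2r-1}$, which gives the summability condition. Recovering each $Z_\nu$ from one fixed leaf below $\nu$ defines it as a $1/\rho$-Lipschitz functional on $\mathcal L_2([0,1])$. By (P1), $\zeta_{\rm root}$ is $200D$-Lipschitz in $Z$ for the sup norm. So $\eta$ is Lipschitz with constant at most $100\|\Phi'\|_\infty+1<50$, and the model is $r$-regular.

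### 3) Reduction to whole blocks

We show that the model is $(T,\delta)$-hard for coefficient rules, where
$$T=\lfloor c_0nD/200\rfloor,\qquad\delta=\frac1{200M2^D}.$$
Consider a rule that makes at most $T$ distinct reads, and give it $Z_*$ for free. Put $k=\lfloor c_0n\rfloor$.

In a *simulated* experiment, the first $k$ reads in any block $l$ are answered as though $z_l=0$. At the next read in that block, the block is *opened*. This reveals $z_l$, and from then on the answers follow the true conditional law given $z_l$ and the earlier answers in the block.

Condition on $Z_*$ and $Z$. By (2), any set of at most $k$ entries of $b_l$ has covariance at least $(\sigma^2/2)I$. The Kullback–Leibler divergence between its true and simulated laws is thus at most $|z_l|^2/\sigma^2$. For one of these reads, the two conditional laws differ by a shift that does not depend on the values of the earlier answers. By the chain rule, their divergence is also at most $|z_l|^2/\sigma^2\le|Z|^2/\sigma^2$. Reads in open blocks contribute nothing.

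The joint laws of $(Z_*,Z,\text{transcript})$ in the two experiments therefore have divergence at most $T2^{D+1}/\sigma^2\le2\cdot10^{-4}$. By Pinsker's inequality, their total variation distance is at most $0.01$.

### 4) Following the path

In the simulated experiment, at most $T/(k+1)\le D/200$ blocks are opened. Given everything revealed, the remaining $Z_\nu$ are independent standard normal variables.

The *true path* starts at the root and goes from $\nu$ to $\nu1$ if $Z_\nu>0$, and to $\nu0$ otherwise. An opening may reveal the first unrevealed node of this path. Each further node requires one more fair coin to agree with the chosen leaf. So each opening reveals at most two new nodes of the true path in expectation, and the whole path is revealed with probability at most $0.01$.

With probability at least $0.96$, the condition in (P2) holds for $Z_*$ and at all internal nodes of the true path. In that case, if $\nu$ is the first unrevealed node of the path and $d$ is its depth,
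$$\eta=(\text{a known number})+\frac{\zeta_\nu}{M2^d}.$$
The subtree of $\nu$ is entirely unrevealed, so $\zeta_\nu$ is uniform given everything revealed. For any output $m$, we get $\mathbb P\{|\eta-m|\le\delta\}\le0.05+2\delta M2^D=0.06$. In the true experiment the bound is $0.07$.

Finally, for small $\varepsilon$ we have $\delta\ge J^{-r-4}$ and $J\le\varepsilon^{-2c}$. Thus $\delta^2/64>\varepsilon^\gamma$ if $4c(r+4)<\gamma$ and $\varepsilon$ is small. Lemma 1(iii) gives assertion (ii), after decreasing the constant $c$ in the statement. ∎

### 5) Proof of Remark 1

Take independent standard normal coefficients $Z_*$ and $Z_{k,i}$, for $0\le k<M$ and $1\le i\le n=N-1$. Put
$$G_k=n^{-1/2}\sum_iZ_{k,i},\qquad\eta=\Psi_{M,\,1/100}\big(\Phi(Z_*);\Phi(G_0),\dots,\Phi(G_{M-1})\big).$$
By (P3) and (P4), each level set depends on $N$ coefficients and $\eta$ is uniform.

A fixed set of at most $nM/100$ coefficients contains more than half of at most $M/50$ blocks. Reveal $Z_*$ as well. With probability at least $0.96$ over $Z_*$, we have $\eta=(k+\Phi(G_k))/M$, where $G_k$ has conditional variance at least $1/2$. On $[-3,3]$, the derivative $\Phi'$ is bounded below. Hence any output $m$ satisfies
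$$\mathbb P\{|\eta-m|\le\delta\}\le0.04+\mathbb P\{|G_0|>3\}+CM\delta .$$
This is at most $0.07$ when $M\delta$ is a small absolute constant, and Lemma 1(ii) applies. For $M=1$, the same bound holds for any adaptive choice of at most $n/2$ coefficients, and Lemma 1(iii) applies. ∎

## Appendix C. Proof of Theorem 4

Put $\alpha=1/(256\kappa)$. Only finitely many $S_j$ are nonempty, so the rule stops.

### 1) The cost

The Hardy–Littlewood covering argument on the line gives $|O_j|\le2|S_j|/\alpha$. Whenever $\beta_j$ is about to be read, the event $\eta\in O_j$ has conditional probability at least $1/4$. Hence
$$\mathbb P\{\beta_j\text{ is read}\}\le4\,\mathbb P\{\eta\in O_j\}\le8B|S_j|/\alpha .$$
Since $\sum_j|S_j|\le N$, the cost is at most $2048\kappa BN$.

### 2) Variance drop

From now on, condition on the final transcript. We claim that if $W$ is an interval with $|S_j\cap W|\le\sigma$ for all unread $j$, then
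$$\operatorname{Var}\Big(\int_Wg_\omega\,d\omega\Big)\le\kappa\sigma\int_W\operatorname{Var}(g_\omega)\,d\omega .\tag{3}$$
For independent variables this is a weighted form of [13, Lemma 2]. We prove both cases.

Consider centered square-integrable functions of the unread coefficients with indices in $\bigcup_\omega I_\omega$. Let $\Pi_\omega$ be conditional expectation given those in $I_\omega$. It suffices to show that $\int_W\Pi_\omega\,d\omega\preceq\kappa\sigma I$. Indeed, with $h_\omega=g_\omega-\mathbb Eg_\omega$ and $H=\int_Wh_\omega\,d\omega$, we then have
$$\|H\|^2=\int_W\langle\Pi_\omega H,h_\omega\rangle\,d\omega\le\big(\kappa\sigma\|H\|^2\big)^{1/2}\Big(\int_W\|h_\omega\|^2d\omega\Big)^{1/2}.$$

In the independent case, $\int_W\Pi_\omega\,d\omega$ multiplies the Hoeffding component indexed by a nonempty set $K$ by $|\{\omega\in W:K\subset I_\omega\}|$. This is at most $\sigma$.

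In the Gaussian case, rescale so that all $d_j=1$. The conditional covariance $\Gamma$ is a Schur complement, so $I\preceq\Gamma\preceq\kappa I$. Write the centered unread vector as $\Gamma^{1/2}z$, with $z$ standard normal. Let $P_\omega$ project onto the span of the vectors $v_j=\Gamma^{1/2}e_j$ for unread $j\in I_\omega$. Their Gram matrix is at least $I$, so $P_\omega\preceq\sum_{j\in I_\omega}v_jv_j^{\top}$. It follows that $\int_WP_\omega\,d\omega\preceq\sigma\Gamma\preceq\kappa\sigma I$. On the $k$-th Wiener chaos, $k\ge1$, the operator $\Pi_\omega$ acts as $P_\omega^{\otimes k}\preceq P_\omega\otimes I^{\otimes(k-1)}$. This proves (3).

### 3) A tail recursion

Let $m$ be the median returned and $\xi=(\eta-m)_+$. Let $m+a$ be a third quartile of $\eta$, with $a\ge0$. Fix $t\ge a$ with $t>0$. The interval $[m,m+t]$ has probability at least $1/4$. Since the rule has stopped, this interval is contained in no $O_j$ with $j$ unread. Hence $|S_j\cap[m,m+t]|\le\alpha t$ for all unread $j$.

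Put $W=[m+t/2,m+t]$ and
$$F=\int_W\mathbb I\{\eta>\omega\}\,d\omega,\qquad G=\int_Wg_\omega\,d\omega,\qquad\Lambda(t)=\mathbb E\int_W\ell_\omega\,d\omega .$$
We use three estimates.

- Since $F=0$ with probability at least $1/2$, we have $\operatorname{Var}F\ge\frac12\mathbb EF^2\ge\frac{t^2}8\mathbb P\{\xi\ge t\}$.
- Let $x$ and $y$ be the measures of the misclassified levels of $W$ above and below $\eta$. Then $G-F=x-y$ and $\int_W\ell_\omega\,d\omega\ge(x^2+y^2)/2$. So $\mathbb E(G-F)^2\le2\Lambda(t)$.
- For $\omega\in W$ we have $g_\omega\le\mathbb I\{\xi>t/4\}+4\ell_\omega/t$. Since $\operatorname{Var}g_\omega\le\mathbb Eg_\omega$, (3) gives $\operatorname{Var}G\le\kappa\alpha\big(\frac{t^2}2\mathbb P\{\xi>t/4\}+4\Lambda(t)\big)$.

Combining them with $\operatorname{Var}F\le2\operatorname{Var}G+2\mathbb E(G-F)^2$ yields
$$t^2\,\mathbb P\{\xi\ge t\}\le\frac{t^2}{32}\,\mathbb P\{\xi>t/4\}+33\Lambda(t).\tag{4}$$

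Let $\Lambda_+=\mathbb E\int_m^\infty\ell_\omega\,d\omega$. If $a>0$, taking $t=a$ in (4) gives $a^2\le151\Lambda_+$. Integrating (4) against $dt/t$ over $t>a$ gives
$$\tfrac12\mathbb E\xi^2\le\tfrac12a^2+\tfrac14\mathbb E\xi^2+33(\log2)\Lambda_+ .$$
Hence $\mathbb E\xi^2\le400\Lambda_+$. The same argument applies below $m$, with $1-g_\omega$ in place of $g_\omega$.

Averaging over transcripts, $\mathbb E(\eta-m)^2\le400\int_0^1\mathbb E\ell_\omega\,d\omega\le400\varepsilon$. Lemma 1(i) completes the proof. ∎

## Appendix D. Proof of Theorem 5

We use two facts about the standard Gaussian law $\mathsf G$ on a Euclidean space [14, Proposition 1, Theorem 2 and Lemma 10]. In both, $(W_t)$ is a Brownian motion and $(\alpha_t)$ is adapted.

- **(F1)** The law $\nu$ of $W_1+\int_0^1\alpha_t\,dt$ satisfies $\mathrm{KL}(\nu\|\mathsf G)\le\frac12\mathbb E\int_0^1|\alpha_t|^2dt$.
- **(F2)** Every $\nu$ with finite divergence has such a representation with equality, on some filtered probability space.

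All asymptotic notation below refers to $\varepsilon\to0$ and has absolute constants. Set
$$q=\frac1{\log L},\qquad h=\sqrt\varepsilon\,e^{\sqrt L},\qquad\rho=\frac hL,\qquad\theta=L^{-1/20},\qquad\tau=\varepsilon^3 .$$

### 1) Preliminaries

Let $J=\bigcup_\omega I_\omega$ and $\bar\eta=\eta_J$. Then
$$\mathbb E(\eta-\bar\eta)^2=2\int_0^1e(\omega,J)\,d\omega\le2\varepsilon .$$
Let $z$ be a standard normal vector whose entries form a basis of the linear span of $(\beta_j)_{j\in J}$. We regard $\bar\eta$ as a Borel function of $z$. Let $P_\omega$ be the projection, of rank at most $N$, onto the span of the linear forms $\beta_j$, $j\in I_\omega$.

The curve $X$ is the sum of a linear image of $P_\omega z$ and an independent remainder. The linear map has norm at most $(\mathbb E\|X\|^2)^{1/2}$. Averaging over the remainder shows that $\eta_\omega$ is a $(1/\varepsilon)$-Lipschitz function of $P_\omega z$.

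Define the exceptional sets
$$E_\omega=\{\bar\eta\le\omega-\rho,\ \eta_\omega>\omega\}\cup\{\bar\eta\ge\omega+\rho,\ \eta_\omega\le\omega+\varepsilon\}.$$
With $\bar\eta$ in place of $\eta$, the classifiers $\mathbb I\{\eta_\omega>\omega\}$ and $\mathbb I\{\eta_\omega>\omega+\varepsilon\}$ have regrets at most $\varepsilon$ and $2\varepsilon$ at level $\omega$. So $\mathbb P(E_\omega)\le3\varepsilon/\rho$.

### 2) The first phase

After some measurements, the conditional law $\mathsf G$ of $z$ is standard Gaussian on an affine space $z^\circ+\operatorname{range}Q$, where $Q$ is an orthogonal projection. Let $a\le b$ be quantiles of $\bar\eta$ under $\mathsf G$, of orders $q$ and $1-q$. Stop the phase if
$$b-a<2h\qquad\text{or}\qquad\int_0^1\mathsf G(E_\omega)\,d\omega>\frac{3\varepsilon L}\rho .\tag{5}$$

Suppose that (5) fails. Let $\omega^*=\bar\eta+hV$, where $V$ is a single uniform variable on $[-1,1]$, independent of $X$ and never observed. Given the transcript, $\omega^*\in[a,b]$ with probability at least $(1-2q)/2\ge1/4$. Let $\pi$ be the law of $\omega^*$ given the transcript and this event. Its density is at most $2/h$. Put
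$$M_\omega=(I+\tau^{-2}QP_\omega Q)^{-1},\qquad\bar M=\int M_\omega\,\pi(d\omega).$$

**Lemma 9.** *If (5) fails and $\varepsilon$ is small, then $\bar M$ has an eigenvalue below $\theta$.*

The rule measures $\langle u,z\rangle$ for a corresponding unit eigenvector $u$, chosen measurably, and repeats. Since $\bar M$ is the identity on $\ker Q$, the vector $u$ lies in the range of $Q$. The phase therefore ends after finitely many steps.

*Proof of Lemma 9.* Suppose that $\bar M\succeq\theta I$. We move a random point from $\{\bar\eta\le a\}$ towards the law $\mathsf G$, by steps that the successive filters barely see.

Put $H=\log(1/q)$. By (F2), there is a representation
$$z_0=z^\circ+W_1+\int_0^1\alpha_t\,dt\ \sim\ \mathsf G(\,\cdot\mid\bar\eta\le a),\qquad\mathbb E\int_0^1|\alpha_t|^2dt\le2H,$$
with $W$ and $\alpha$ taking values in the range of $Q$. Let $n=\lceil L^{1/4}\rceil$. Independently, draw $n$ levels from $\pi$ and sort them as $\omega_1<\dots<\omega_n$. Define
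$$v=\bar M^{-1}\int_0^1\alpha_t\,dt,\qquad z_i=z_{i-1}-\frac1nM_{\omega_i}v .$$

Given the levels, each $z_i$ has an adapted drift of norm at most $2|\alpha_t|/\theta$. By (F1), its divergence from $\mathsf G$ is at most $4H/\theta^2$.

The drift of $z_n$ is $\big(\bar M-\frac1n\sum_iM_{\omega_i}\big)\bar M^{-1}\alpha_t$. Since $\|M_\omega\|\le1$, its mean square over the levels is at most $|\alpha_t|^2/(n\theta^2)$. So the law of $z_n$ has divergence at most $HL^{-3/20}$ from $\mathsf G$. By Pinsker's inequality,
$$\mathbb P\{\bar\eta(z_n)\ge b\}\ge q-o(q).\tag{6}$$

On the other hand, the following four events hold together with probability $1-o(q)$.

1. *The points $a,\omega_1,\dots,\omega_n,b$ are more than $2\rho$ apart.* This fails with probability $O(n^2\rho/h)=O(L^{-1/2})$.
2. *For all $i$, $\mathsf G(E_{\omega_i})\le e^{-\sqrt L}$.* Since (5) fails, $\int\mathsf G(E_\omega)\,\pi(d\omega)\le6L^2e^{-2\sqrt L}$. So this fails with probability at most $6nL^2e^{-\sqrt L}$.
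3. *For all $i$, neither $z_{i-1}$ nor $z_i$ lies in $E_{\omega_i}$.* Use the inequality $\nu(E)\log(1/\mathsf G(E))\le\mathrm{KL}(\nu\|\mathsf G)+\log2$. Given levels satisfying event 2, the failure probability is at most $2n(4H/\theta^2+1)/\sqrt L=O(HL^{-3/20})$.
4. *$|v|\le L$.* This fails with probability at most $2H/(\theta L)^2$.

Assume all four. Since $x/(1+x/\tau^2)^2\le\tau^2$ for $x\ge0$, we have $|P_\omega M_\omega v|\le\tau|v|$. Hence
$$|\eta_{\omega_i}(z_i)-\eta_{\omega_i}(z_{i-1})|\le\tau L/\varepsilon\le\varepsilon .$$
By event 3,
$$\bar\eta(z_{i-1})\le\omega_i-\rho\ \Rightarrow\ \eta_{\omega_i}(z_{i-1})\le\omega_i\ \Rightarrow\ \eta_{\omega_i}(z_i)\le\omega_i+\varepsilon\ \Rightarrow\ \bar\eta(z_i)<\omega_i+\rho .$$
Starting from $\bar\eta(z_0)\le a$ and using event 1, induction gives $\bar\eta(z_n)<b$. This contradicts (6). ∎

### 3) Cost and accuracy of the first phase

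Consider the potential
$$U_\omega=\log\det(I+\tau^{-2}QP_\omega Q).$$
It is nonnegative, and initially at most $N\log(1+\tau^{-2})\le7NL$. A measurement replaces $Q$ by $Q-uu^{\top}$. By the cofactor formula for the inverse, this decreases $U_\omega$ by $-\log\langle u,M_\omega u\rangle\ge0$.

By Jensen's inequality, the $\pi$-average of this decrease is at least $\log(1/\theta)$. So each step decreases $U_{\omega^*}$ by at least $(\log L)/80$ in conditional expectation. The expected number of steps is therefore at most $560NL/\log L$.

The integral in (5) is a nonnegative martingale with mean at most $3\varepsilon/\rho$. By Doob's inequality, it causes the stop with probability at most $1/L$. The final value of $a$ thus satisfies
$$\mathbb P\{|\eta-a|>3h\}\le\frac1L+2q+\frac{2\varepsilon}{h^2}=O(q).$$

### 4) The second phase

Let $k\in(L/2,L]$ be a power of two. Let $D$ be the least integer with $k^{-D}\le\sqrt\varepsilon$, and $D_1$ the largest with $k^{-D_1}\ge hL$. Then $D_1\le D=O(L/\log L)$ and $k^{D-D_1}\le L^3e^{\sqrt L}$.

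Take nested $k$-adic intervals $[a_d,b_d]$ containing $a$, for $d\le D_1$. Check whether $g_{a_d}=1$ and $g_{b_d}=0$ for all of them. This costs at most $2ND_1$.

- If all checks pass, continue by bisection from $[a_{D_1},b_{D_1}]$ down to length $k^{-D}$. This costs $O(N\sqrt L)$.
- Otherwise, run bisection from $[0,1]$ down to length $k^{-D}$. This costs $O(NL)$.

A check can fail in only three ways. First, $|\eta-a|>3h$, which has probability $O(q)$. Second, $\eta$ is within $4h$ of the grid $k^{-D_1}\mathbb Z$, which has probability at most $8B/L$. Third, $\ell_\omega\ge4h$ at some point of this grid, which has probability at most $k^{D_1}\varepsilon/(4h)\le\varepsilon/h^2$. Since $B\ge1$, the total cost is $O(BNL/\log L)$.

In either case we end with intervals satisfying the hypotheses of Lemma 8. The output $s=a_D$ has $\mathbb E(\eta-s)^2=O(\varepsilon L^2)$, and Lemma 1(i) completes the proof. ∎

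## Appendix E. Proof of Theorem 6

### 1) An anti-concentration bound

**Lemma 10.** *Let $0<c_1\le1$ and $D\ge1$. Let $v_1,\dots,v_n$ be smooth functions with $|v_i'|\le D$ and $|v_i''|\le1$. Suppose that $\operatorname{Var}v_i'(x)\ge c_1$ whenever $x$ is centered normal with variance in $[1/2,1]$. Let $\Pi$ be an orthogonal projection on $\mathbb R^n$ of corank at most $c_1n/4$, let $g$ be standard normal, and put $S=n^{-1/2}\sum_iv_i((\Pi g)_i)$. Then, for all $x_0$ and $\delta>0$,*
$$\mathbb P\{|S-x_0|\le\delta\}\le C_1\big(D\delta+e^{-n/C_1}\big),$$
*where $C_1$ depends only on $c_1$.*

*Proof.* We have $\nabla S=\Pi b$, where $b_i=n^{-1/2}v_i'((\Pi g)_i)$. The map $g\mapsto b$ is $n^{-1/2}$-Lipschitz, so the Gaussian Poincaré inequality gives $\operatorname{Cov}b\preceq I/n$. At least $n/2$ indices have $\Pi_{ii}\ge1/2$, so $\operatorname{tr}\operatorname{Cov}b\ge c_1/2$. Therefore
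$$\mathbb E|\nabla S|^2\ge\operatorname{tr}(\Pi\operatorname{Cov}b)\ge c_1/4 .$$
The function $|\nabla S|$ is also $n^{-1/2}$-Lipschitz. By Gaussian concentration, $\mathbb P\{|\nabla S|^2<c_1/16\}\le C_1e^{-n/C_1}$.

Let $\mathcal A$ be the Ornstein–Uhlenbeck generator. Then
$$\mathbb E(\mathcal AS)^2=\mathbb E|\nabla S|^2+\mathbb E\|\nabla^2S\|_{\rm HS}^2\le D^2+1 .$$
Let $\psi(x)$ be $x-x_0$ truncated to $[-\delta,\delta]$. Integration by parts gives
$$\mathbb E\big[\mathbb I\{|S-x_0|\le\delta\}\,|\nabla S|^2\big]=-\mathbb E[\psi(S)\,\mathcal AS]\le2D\delta .$$
Together with the lower tail bound on $|\nabla S|$, this proves the lemma. ∎

### 2) The model

Let $c>0$ be small, and set
$$\lambda=\lceil L^{10}\rceil,\qquad D=\lfloor cL/\log\lambda\rfloor,\qquad K=\lambda^D,\qquad n=\lfloor(N-1)/2\rfloor .$$
Also set $J=nK$, $\rho=J^{-r-1/2}$ and $M=\lceil1/\rho\rceil$. We call $K^{-1}\mathbb Z$ *the grid*. A *$d$-cell* is an interval $[j\lambda^{-d},(j+1)\lambda^{-d})$ with $j\in\mathbb Z$.

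For $1\le d\le D$ and $j\in\mathbb Z/\lambda^d\mathbb Z$, take independent standard normal vectors $Z_{d,j}\in\mathbb R^n$. Let $U_t^d$ be the piecewise linear, $1$-periodic function of $t$ that equals $\lambda^{-d}Z_{d,j}$ at $t=j\lambda^{-d}$. Put $U_t=\sum_dU_t^d$. For grid points $t$, define
$$\varphi(t)=L^{-3}\sum_{e=1}^Df_e(U_t),\qquad f_e(y)=\frac{\lambda^{-e}}{\sqrt n}\sum_{i=1}^n\sin(\lambda^ey_i),$$
and interpolate $\varphi$ linearly between grid points.

Let $\mathcal G$ be the event that $\varphi$ is $\frac12$-Lipschitz and that $|f_e(U_t)|\le L\lambda^{-e}$ for all $e$ and all grid points $t$. By Hoeffding's inequality, each bound of the second kind fails with probability at most $2e^{-L^2/2}$.

Between neighboring grid points, the increment of $L^3\varphi$ is $n^{-1/2}$ times a sum of $n$ independent symmetric variables. Each is bounded in absolute value by $D$ times the absolute value of a centered normal variable of variance $2D/K^2$. The increment is thus sub-Gaussian with variance proxy $2D^3/K^2$. Since $D\le L$, we get, for small $\varepsilon$,
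$$\mathbb P(\mathcal G^c)\le2KDe^{-L^2/2}+2Ke^{-L^3/16}\le\varepsilon/2 .$$

Let $\varphi_0$ be $\varphi$ truncated to $[-1,1]$, and put $\tilde\varphi(t)=\inf_u\{\varphi_0(u)+|t-u|/2\}$. This function is $\frac12$-Lipschitz, takes values in $[-1,1]$, and equals $\varphi$ on $\mathcal G$. The map $\varphi\mapsto\tilde\varphi$ is $1$-Lipschitz for the sup norm.

Take an independent standard normal $Z_*$, and put $V=M\Phi(Z_*)$. Define $\zeta$ and $\eta$ by
$$\zeta-\tilde\varphi(\zeta)=V,\qquad\eta=\frac14+\frac\zeta{2M}.$$
The solution $\zeta$ is unique, because $t-\tilde\varphi(t)$ has slope between $1/2$ and $3/2$. The nonzero wavelet coefficients of $X$ are $Z_*$ and the $J$ entries of the vectors $\rho U_t$, for grid points $t\in[0,1)$.

Each entry of $U_t$ has variance at most $1$, which gives the summability condition. The map $X\mapsto\varphi$ is $1/\rho$-Lipschitz into the sup norm, so $\eta$ is $2$-Lipschitz. Given $U$, the variable $\eta$ has a density bounded by $3$. Since $|\zeta-V|\le1$, we have $|p-1/2|\le1/(2M)$. The model is therefore $r$-regular.

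For $t=2M(\omega-1/4)$, we have $\{\eta>\omega\}=\{t-\tilde\varphi(t)<V\}$. The classifier $\mathbb I\{t-\varphi(t)<V\}$ uses at most $2n+1\le N$ coefficients and is correct on $\mathcal G$. Hence $\mathbf A(N,\varepsilon)$ holds.

### 3) What a transcript can determine

For $d\le D$ and $\mu\in\mathbb R$, consider the function
$$v(x)=\sum_{e=1}^d\lambda^{d-e}\sin\big(\lambda^e\mu+\lambda^{e-d}x/2\big).\tag{7}$$
It satisfies $|v'|\le D$ and $|v''|\le1$. Its derivative is $\frac12\cos(\lambda^d\mu+x/2)$ plus a $1/\lambda$-Lipschitz function. By compactness over the phase and the variance, the variance hypothesis of Lemma 10 holds with an absolute constant $c_1$ once $\lambda$ is large.

Put $k=\lfloor c_1n/8\rfloor$ and $T=k(D-2)$. Consider a linear rule that makes $T$ measurements, and give it $Z_*$ for free. Each measurement is then a linear form in the $Z_{d,j}$.

At any fixed time, let $\Sigma_t$ be the conditional covariance of $U_t$. Let $m_d(t)$ be the number of eigenvalues of $\Sigma_t$ below $\lambda^{-2d}/4$. A measurement changes $\Sigma_t$ by a matrix of rank at most one, so it increases $m_d(t)$ by at most one. Let $t^*=\lfloor K\zeta\rfloor/K$.

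**Claim 1.** *In each period, at most $4D$ of the $d$-cells contain a point with $m_d(t)>k$.*

Condition further on all $Z_{d',j}$ with $d'\ne d$. This can only decrease $\Sigma_t$. The vector $Z_d=(Z_{d,j})_j$ then has covariance $I-P$, where $P$ is a projection of rank at most $T$.

We can write $U_t^d=\lambda^{-d}\,w\,E^{\top}Z_d$. Here $w^2\ge1/2$, and $E$ embeds $\mathbb R^n$ isometrically into the two blocks at the ends of the cell of $t$. So
$$\Sigma_t\succeq\tfrac12\lambda^{-2d}(I-E^{\top}PE).$$
If $m_d(t)>k$, more than $k$ eigenvalues of $E^{\top}PE$ exceed $1/2$. The trace of $P$ over the two blocks then exceeds $k/2$. Over the cells of one period, these traces sum to at most $2T\le2kD$. This proves the claim.

**Claim 2.** *Let $d<D$, and let $\mathcal C$ be a $(d+1)$-cell determined by the current transcript. Given that transcript, the event $\mathcal G\cap\{t^*\in\mathcal C,\ m_d(t^*)\le2k\}$ has probability at most $L^{-4}$.*

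The event is empty unless some grid point $t\in\mathcal C$ has $m_d(t)\le2k$. Fix the first such $t$. On the event, $|\zeta-t|\le\lambda^{-d-1}$, and therefore
$$|t-V-\varphi(t)|\le\tfrac32\lambda^{-d-1},\qquad\sum_{e>d}|f_e(U_t)|\le2L\lambda^{-d-1}.$$
So $S=\lambda^d\sum_{e\le d}f_e(U_t)$ lies within $2L^{-7}$ of the known number $\lambda^dL^3(t-V)$.

Since $m_d(t)\le2k$, the conditional law of $U_t$ is that of $\mu+\frac12\lambda^{-d}\Pi g$. Here $\Pi$ is a projection of corank at most $2k\le c_1n/4$, the vector $g$ is standard normal, and $\mu$ is a random vector independent of $g$. Given $\mu$, the variable $S$ has the form in Lemma 10, with functions (7). As $n\ge L/3$, the probability is at most $C_1(2DL^{-7}+e^{-n/C_1})\le L^{-4}$ for small $\varepsilon$. This proves the claim.

### 4) Induction on the scale

For $1\le d\le D-1$, let $\mathcal H_d$ be the event that $m_d(t^*)\le2k$ after $k(d-1)$ measurements. Initially $\Sigma_t\succeq\frac12\lambda^{-2}I$, so $\mathcal H_1$ always holds.

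Suppose that $\mathcal H_d$ holds and $\mathcal H_{d+1}$ fails. Then, after $k(d-1)$ measurements, we have $m_d(t^*)\le2k$ and already $m_{d+1}(t^*)>k$. Since $|\zeta-V|\le1$, the point $t^*$ lies in one of three known periods. By Claim 1, it lies in one of at most $12D$ known $(d+1)$-cells. Claim 2 gives
$$\mathbb P(\mathcal G\cap\mathcal H_d\setminus\mathcal H_{d+1})\le12DL^{-4}.$$

Let $m$ be the output after all $T$ measurements, and put $\delta=1/(2MK)$. If $|\eta-m|\le\delta$, then $t^*$ lies in one of three known $D$-cells. Applying Claim 2 with $d=D-1$, we obtain
$$\mathbb P\{|\eta-m|\le\delta\}\le\varepsilon/2+(12D^2+3)L^{-4}\le0.07$$
for small $\varepsilon$. The model is thus $(T,\delta)$-hard for linear rules.

Here $T$ is of order $NL/\log L$. For small $\varepsilon$ we have $\delta\ge J^{-r-2}$ and $J\le\varepsilon^{-2c}$. So $\delta^2/64>\varepsilon^\gamma$ if $4c(r+2)<\gamma$ and $\varepsilon$ is small. Lemma 1(iii) proves the theorem, after decreasing the constant $c$ in the statement. ∎
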